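# How much does smoothness buy with polynomially many samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical rates for smooth regression start to decay only when the number of samples $n$ is exponential in the input dimension $d$. Cabannes and Vigogna bounded the risk in the preceding, transitory regime by counting Taylor coefficients. This paper computes the limit of the minimax risk in that regime, constant included, for targets with prescribed bounds on their directional derivatives and arbitrary input distributions on the unit ball. The learning curve is a staircase whose heights solve a one-dimensional extremal problem. For the unit ball of $C^\alpha$, $\alpha\ge2$, the risk tends to $1/(\min(k+1,\alpha)!)^2$ when $d^{k-1}\ll n\ll d^k$. Ridge regression with a single kernel attains every step for every class. As a consequence, polynomially many samples suffice at every accuracy exactly when the class is quasi-analytic.

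## 1 Introduction

A learning algorithm extends what it has seen on finitely many inputs to all the others, and smoothness is the usual justification for doing so. When the target has $\alpha$ bounded derivatives, the best possible excess risk is of order $n^{-2\alpha/(2\alpha+d)}$ [2]. However, this quantity tends to one whenever $\log n=o(d)$, so it does not describe the sample sizes available in high dimension.

Cabannes and Vigogna [1] drew attention to this transitory regime. They showed that, with noise variance $\varepsilon^2$, every algorithm has risk at least

$$
\frac{\varepsilon^2}{n}\binom{d+k}{d}\tag{1}
$$

in the worst case over polynomials of degree $k$. They concluded that using derivatives of order $k$ takes about $d^k$ samples. The bound (1) allows arbitrarily large coefficients, disappears without noise, and says little once $n\gg d^k$. We determine what replaces it when the derivatives of the target are bounded.

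**Related work.** Staircases in the regime $n\asymp d^s$ are known for kernel methods under the uniform distribution on the sphere, where degree $k$ is learned at $n\approx d^k$ [3]. Exact minimax constants have been obtained there for RKHS balls [4], and minimax rates for Sobolev ellipsoids on the Boolean cube [5]. These results concern ellipsoids attached to one input distribution.

Pointwise bounds on derivatives have mostly been studied for worst-case integration and uniform recovery [6–10]. Vybíral [7] obtains upper bounds from Taylor expansions, using $\binom{d+k}{k}$ function values. Hinrichs, Novak, Ullrich and Woźniakowski [8] give conditions for and against the curse of dimensionality, involving derivative growth $(j!)^{1+\eta}$ and $j!$ respectively; these conditions do not match. Nemirovskii and Semenov [11] showed that smooth functions on a Hilbert ball need not be uniform limits of polynomials. To our knowledge, the limiting regression risk had not been computed for the classes considered here.

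Several ingredients are borrowed. Bubeck, Li and Nagaraj [12] studied random sums $\sum_i\pm(v_i\cdot x)^k$ and identified $d^{k-1}$ as the scale at which bounded tensors of order $k$ stop fitting random labels. Ridge functions supported on caps appear as hard instances in [10]. Our upper bound combines Smolyak's lemma [13], Zhang's leave-one-out inequality [14], and the idea of placing a polynomial approximant in an RKHS [15].

**Contributions.** The main step is a construction showing that a univariate function with a zero of order $k+1$ can be copied along $cd^k$ directions, with random signs, while increasing the bounds on *all* its derivatives of order at least two by a factor arbitrarily close to one. It leads to the following results.

- We prove minimax lower bounds with the exact constant. They need no noise, and they extend to exponentially many samples.
- We show that kernel ridge regression matches them, so they cannot be improved. In particular, derivatives of order $k$ are fully used once $n\gg d^{k-1}$.
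- We deduce that, outside a countable set of accuracies, the sample complexity is either $\Theta(d^s)$ for an explicit integer $s$, or $e^{\Theta(d)}$. The Denjoy–Carleman condition decides whether the second case occurs.

## 2 The Shape of the Transitory Regime

This section states the limiting learning curve and the lower bound behind it.

### 2.1 Setting

The input space $\mathcal X$ is the closed Euclidean unit ball $B$ of $\mathbb R^d$, except in Section 3.2.

**Assumption 1.** The dataset $\mathcal D_n=(X_i,Y_i)_{i\in[n]}$ consists of independent samples from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with $\operatorname{Var}(Y\mid X)\le\varepsilon^2$, for a fixed $\varepsilon\ge0$.

Let $f^*(x)=\mathbb E[Y\mid X=x]$ and $\mathcal R(f)=\mathbb E(f(X)-Y)^2$. The excess risk is
$$\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)=\|f-f^*\|_{L^2(\rho_{\mathcal X})}^2 .$$

Fix $\alpha\in\{2,3,\dots\}\cup\{\infty\}$ and positive numbers $M=(M_j)$, indexed by the integers $0\le j\le\alpha$. Neither depends on $d$. Write $\partial_u^jf(x)=D^jf(x)[u,\dots,u]$.

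**Assumption 2 (Smoothness).** The target $f^*$ belongs to the set $\mathcal F_d$ of functions $f\in C^\alpha(\mathcal X)$ such that, for all $x,u\in\mathcal X$,
$$
|f(0)|\le M_0,\qquad|\partial_uf(0)|\le M_1,\qquad|\partial_u^jf(x)|\le M_j\quad(2\le j\le\alpha).
$$

The minimax risk is
$$\mathfrak M(n,d)=\inf_{\mathcal A}\sup_\rho\mathbb E\,\mathcal E(\mathcal A(\mathcal D_n)),$$
where $\mathcal A$ ranges over all learning rules and $\rho$ over the distributions satisfying both assumptions.

### 2.2 The Limiting Learning Curve

For $1\le k\le\infty$, let $\mathcal V_k$ be the set of *univariate* functions $h\in\mathcal F_1$ with $h^{(j)}(0)=0$ for all integers $0\le j\le\min(k,\alpha)$. Define
$$
\gamma_k=\sup_{h\in\mathcal V_k}h(1).\tag{2}
$$
These numbers are finite and decrease to $\gamma_\infty$ (Appendix C.1).

**Theorem 1 (Staircase).** *Let $d\to\infty$ and $n=n(d)$.*

1. *If $n/d^{k-1}\to\infty$ and $n/d^k\to0$ for an integer $k\ge1$, then $\mathfrak M(n,d)\to\gamma_k^2$.*
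2. *If $\log n/\log d\to\infty$ and $(\log n)/d\to0$, then $\mathfrak M(n,d)\to\gamma_\infty^2$.*

The limit does not depend on $\varepsilon$, $M_0$ or $M_1$. When all $M_j=1$, one finds $\gamma_k=1/\min(k+1,\alpha)!$. For instance, with four derivatives the limiting risk is $1/4$ for $1\ll n\ll d$, then $1/36$ for $d\ll n\ll d^2$, and then $1/576$ for every subexponential $n\gg d^2$.

### 2.3 Minimax Lower Bounds

**Theorem 2.** *Let $1\le k\le\infty$ and $0<\gamma<\gamma_k$. There is $c>0$ such that, for all large $d$, some set $S\subset\{\pm d^{-1/2}\}^d$ has the following properties.*

1. *$|S|\ge cd^k$ if $k<\infty$, and $|S|\ge e^{cd}$ if $k=\infty$.*
2. *Every map $S\to\{\pm\gamma\}$ is the restriction of some $f\in\mathcal F_d$ with $f(0)=0$ and $\nabla f(0)=0$.*

*Consequently, even if the labels are noiseless and $\rho_{\mathcal X}$ is known,*
$$
\mathfrak M(n,d)\ge\gamma^2\,(1-n/|S|).\tag{3}
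$$

*Proof sketch (detailed in Appendix A).* Take $h$ nearly optimal in (2), random unit vectors $v_i$ and random signs $\sigma_i$. Consider
$$
F(x)=\sum_{i=1}^N\sigma_ih(v_i\cdot x),\qquad
\partial_u^jF(x)=\sum_{i=1}^N\sigma_ih^{(j)}(v_i\cdot x)(v_i\cdot u)^j.\tag{4}
$$
The few vectors $v_i$ that correlate with $x$ or $u$ are almost orthonormal. For $j\ge2$, Bessel's inequality bounds their total contribution by about $M_j$. Each remaining term vanishes to order $k+1$, so it has typical size at most $d^{-(k+1)/2}$. Their signed sum is $O(\sqrt{N/d^k})$ uniformly in $(x,u)$. Meanwhile $F(v_i)\approx\sigma_ih(1)$. ∎

The functions of Theorem 2 satisfy $|f|\le M_2/2$ and $\|\nabla f\|\le M_2$ on $B$. Suppose the bounds $M_0$ and $M_1$ are imposed on the whole ball rather than at the origin. Theorem 1 is then unchanged provided that $M_2\le\min(M_1,2M_0)$, which covers the usual unit ball of $C^\alpha$. For other $M$, rescaling the hard functions costs a factor independent of $k$ and $d$.

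## 3 Sharpness in RKHS Settings

This section shows that the lower bounds are attained, and explores the resulting profiles.

### 3.1 Matching Upper Bound

Let $\mathcal H$ be the RKHS of the kernel $\exp(x\cdot x')$ on $B$, and let
$$
f_n=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1n\sum_{i\in[n]}(f(X_i)-Y_i)^2+\lambda\|f\|_{\mathcal H}^2.\tag{5}
$$

**Theorem 3.** *For each integer $k\ge1$ there is $C_k$, depending only on $k$ and $M$, such that under Assumptions 1 and 2, for all $n$, $d$ and $\lambda>0$,*
$$
\mathbb E\,\mathcal E(f_n)\le\Big(1+\frac e{\lambda n}\Big)^2\big(\varepsilon^2+\gamma_k^2+C_k\lambda d^{k-1}\big)-\varepsilon^2 .
$$

*Proof sketch (detailed in Appendix B).* By duality, a reweighted Taylor polynomial of degree at most $k$ approximates $f^*$ within $\gamma_k$ on every diameter of $B$. Its coefficient tensors have bounded operator norms, so its squared norm in $\mathcal H$ is $O(d^{k-1})$. ∎

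*Proof of Theorem 1.* The lower bounds follow from (3) by letting $\gamma\uparrow\gamma_k$; they are trivial if $\gamma_k=0$. For the upper bound in the first case, take $\lambda=(nd^{k-1})^{-1/2}$. In the second case, $\lambda=n^{-1/2}$ gives $\limsup\mathfrak M\le\gamma_k^2$ for every fixed $k$, and we let $k\to\infty$. ∎

Neither the kernel nor these choices of $\lambda$ use $\alpha$, $M$ or $\varepsilon$. The estimator (5) is therefore asymptotically minimax, with the exact constant, for all classes at once.

### 3.2 Other Input Domains

Assumption 2 makes sense for the unit ball of any norm, with derivatives measured in that same norm.

**Theorem 4.** *Let $\mathcal X$ be the unit ball of $\ell_p^d$, for a fixed $2\le p\le\infty$. Theorem 1 holds with the same $\gamma_k$. For the cube $p=\infty$, the condition $n/d^{k-1}\to\infty$ is replaced by $n/(d^{k-1}\log d)\to\infty$.*

The proof is in Appendix B.2. On the cube, kernel methods fall behind, by a standard dimension argument [16]. Let all $M_j=1$, let $k<\alpha$, and take $\rho_{\mathcal X}$ uniform on $\{\pm1\}^d$. The $\binom dk$ functions $x_{i_1}\cdots x_{i_k}/k!$, with $i_1<\dots<i_k$, are orthogonal and belong to $\mathcal F_d$. A kernel method whose kernel does not depend on the labels outputs a function in an $n$-dimensional space determined by the inputs. By Bessel's inequality, its average risk over these targets is at least $(1-n/\binom dk)/k!^2$. Such methods thus need the $d^k$ samples suggested by (1), and lose a factor of at least $(k+1)^2$ on the $k$-th step.

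### 3.3 Exploration of Learning Profiles

Let $n(\delta,d)=\min\{n\ge1:\mathfrak M(n,d)\le\delta\}$, on the Euclidean ball. The proofs for this subsection are in Appendix C.

**Corollary 5 (Sample complexity).** *Let $\delta>0$ differ from $\gamma_k^2$ for all $1\le k\le\infty$, and let $s(\delta)=\#\{k\in\mathbb N,\ k\ge1:\gamma_k^2>\delta\}$. As $d\to\infty$,*
$$
n(\delta,d)=\Theta\big(d^{s(\delta)}\big)\ \text{ if }\delta>\gamma_\infty^2,\qquad n(\delta,d)=e^{\Theta(d)}\ \text{ if }\delta<\gamma_\infty^2 .
$$
*If $\alpha<\infty$, then $\gamma_\infty>0$. If $\alpha=\infty$ and $M$ is log-convex, then $n(\delta,d)$ is polynomially bounded in $d$ for every $\delta>0$ if and only if*
$$
\sum_{j\ge1}M_{j-1}/M_j=\infty.\tag{6}
$$

Condition (6) is the Denjoy–Carleman criterion for quasi-analyticity. For example, the class with $M_j=\prod_{i=1}^j i\log^\beta(i+1)$ escapes the curse of dimensionality for $0\le\beta\le1$, and suffers from it for $\beta>1$.

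| Class | $M_j$ | $\gamma_k$ | Sample complexity for small $\delta$ |
|---|---|---|---|
| $C^\alpha$, $\alpha<\infty$ | $1$ | $1/\min(k+1,\alpha)!$ | $e^{\Theta(d)}$ once $\delta<1/\alpha!^2$ |
| $C^\infty$ | $1$ | $1/(k+1)!$ | $\Theta(d^s)$, $s\sim\frac{\log(1/\delta)}{2\log\log(1/\delta)}$ |
| Analytic, radius $r$ | $j!\,r^{-j}$ | $q^{k+o(k)}$ | $\Theta(d^s)$, $s\sim\frac{\log(1/\delta)}{2\log(1/q)}$ |

*Table 1: Three profiles. Here $q=\varphi(1)$, where $\varphi$ maps $\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<r\}$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$.*

The polynomial can have a very large degree. For the analytic class and $\delta<1$,
$$
s(\delta)\ge\tfrac12\sinh\!\Big(\frac{\pi}{2r}\Big)\log(1/\delta)-2,\tag{7}
$$
which exceeds $90$ for $r=1/4$ and $\delta=1/2$.

The staircase also gives the exact size of the obstruction found in [11].

**Corollary 6.** *For every integer $k\ge1$,*
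$$\sup_d\ \sup_{f\in\mathcal F_d}\ \inf_{\deg P\le k}\ \sup_{x\in B}|f(x)-P(x)|=\gamma_k .$$

In particular, on the unit ball of $C^\alpha$, no fixed degree improves on the error $1/\alpha!$ of the Taylor polynomial uniformly in the dimension.

## 4 Conclusion

Bounding the derivatives of the target changes the counting bound (1) in two ways. Each order of smoothness can be used with $d$ times fewer samples than it has coefficients. However, the remaining risk does not decay like $1/n$. It stays at $\gamma_k^2$ until the next power of $d$, and outside quasi-analytic classes it cannot fall below a positive limit until $n$ is exponential.

**Future work.** Our results are limits in $d$, taken in the worst case over input distributions, and the hard distributions are discrete. They do not describe each individual distribution: under the uniform one on $B$, every $f\in\mathcal F_d$ has variance $O(1/d)$. We have not determined the risk inside the windows $n\asymp d^k$. The cases $\alpha<2$ and $p<2$ are not treated, nor are the exact heights when global bounds on $f$ and $\nabla f$ are binding.

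## A Proof of the Lower Bound

This appendix proves Theorem 2. Let $\mathcal F_d^0$ be the convex set of $f\in\mathcal F_d$ with $f(0)=0$ and $\nabla f(0)=0$. We repeatedly use Hoeffding's inequality: if $v$ is uniform on $\{\pm d^{-1/2}\}^d$ and $x\in B$, then
$$
\mathbb P(|v\cdot x|>t)\le2e^{-dt^2/2}.\tag{8}
$$

### A.1 Reduction to approximate interpolation

The convexity argument in the next lemma is standard; see [17].

**Lemma 7.** *Let $v_1,\dots,v_N\in\{\pm d^{-1/2}\}^d$. Suppose that for at least half of all $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F_d^0$ satisfies $\sigma_if(v_i)\ge\gamma$ for every $i$. Then a subset $S$ of at least $(N-1)/2$ of these points satisfies the second property in Theorem 2, and (3) holds.*

*Proof.* We have $\sum_{i\le m}\binom Ni<2^{N-1}$ when $m<(N-1)/2$. By the Sauer–Shelah lemma, the good sign vectors shatter an index set $J$ with $|J|\ge(N-1)/2$. Thus for each $\sigma\in\{\pm1\}^J$ there is $f_\sigma\in\mathcal F_d^0$ with $\sigma_if_\sigma(v_i)\ge\gamma$ for $i\in J$. In particular these points are distinct. Let $S$ be their set.

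Let $Q\subset\mathbb R^J$ be the convex hull of the vectors $(f_\sigma(v_i))_{i\in J}$. Choosing $\sigma$ to match the signs of $\theta$ gives $\max_{z\in Q}\theta\cdot z\ge\gamma\|\theta\|_1$ for every $\theta\in\mathbb R^J$. Hence $Q\supset[-\gamma,\gamma]^J$, and convexity of $\mathcal F_d^0$ gives exact interpolation.

Take $\rho_{\mathcal X}$ uniform on $S$, and draw the values of $f^*$ on $S$ independently and uniformly from $\{\pm\gamma\}$. Given the data, the value at an unobserved point is still uniform, so any prediction there has mean squared error at least $\gamma^2$. The unobserved points have mass at least $1-n/|S|$. ∎

### A.2 The case $k\ge\alpha$

This case includes $k=\infty$. Choose $h_0\in\mathcal V_k$ with $h_0(1)>\gamma$, and then $\tau,\eta\in(0,1)$ with $h_0(1-\tau)\ge(1+\eta)\gamma$. All derivatives of $h_0$ up to order $\alpha$ vanish at zero. Therefore $h(t)=h_0(\max(t-\tau,0))$ belongs to $\mathcal V_k$, and it vanishes on $[-1,\tau]$.

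Set $\mu=\eta\tau^2/2$ and $N=\lfloor e^{d\mu^2/4}\rfloor$. By (8) and a union bound, there are $v_1,\dots,v_N\in\{\pm d^{-1/2}\}^d$ with $|v_i\cdot v_l|\le\mu$ for $i\ne l$. Bounding the norm of a Gram matrix by its row sums gives
$$
\sum_{i\in I}(v_i\cdot u)^2\le1+\mu|I|\qquad(I\subset[N],\ u\in B).
$$
Fix $x\in B$ and let $I=\{i:v_i\cdot x>\tau\}$. Taking $u=x$ gives $\tau^2|I|\le1+\mu|I|$. Hence $|I|\le2/\tau^2$ and $\mu|I|\le\eta$. For any signs, the function $F$ in (4) thus satisfies
$$
|\partial_u^jF(x)|\le M_j\sum_{i\in I}(v_i\cdot u)^2\le(1+\eta)M_j\qquad(2\le j\le\alpha).
$$
So $F/(1+\eta)\in\mathcal F_d^0$. Since $\mu<\tau$, we also have $F(v_i)=\sigma_ih(1)$. Lemma 7 now gives a set $S$ of exponential size.

### A.3 The case $k<\alpha$

Choose $h\in\mathcal V_k$ with $h(1)>\gamma$. We may assume that $h$ is infinitely differentiable. Indeed, if $\alpha<\infty$, approximate $h^{(\alpha)}$ uniformly by a polynomial, integrate $\alpha$ times keeping the derivatives of order less than $\alpha$ at zero, and multiply by a factor close to one.

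Fix $\eta\in(0,1)$ with $h(1)-\eta\ge(1+2\eta)\gamma$, and set
$$
N=\lfloor cd^k\rfloor,\qquad\tau=\sqrt{L\log d/d}.
$$
Here $L>4k$ is large and $c\in(0,1)$ is small, both independent of $d$. Let $v_i\in\{\pm d^{-1/2}\}^d$ and $\sigma_i\in\{\pm1\}$ be independent and uniform, and define $F$ by (4). We show that for large $d$, with probability at least $1/2$,
$$
\min_i\sigma_iF(v_i)\ge h(1)-\eta,\qquad
\sup_{x,u\in B}|\partial_u^jF(x)|\le(1+2\eta)M_j\quad(2\le j\le\alpha).\tag{9}
$$
This suffices. For some realization of $(v_i)$, (9) then holds for at least half of the sign vectors, and Lemma 7 applies to the functions $F/(1+2\eta)$.

Below, constants denoted by $C$ depend only on $h$ and $k$.

**Values at the centers.** By (8), $\max_{i\ne l}|v_i\cdot v_l|\le\tau$ except with probability $N^2d^{-L/2}=o(1)$. On this event $|h(v_i\cdot v_l)|\le C\tau^{k+1}$ for $i\ne l$. By Hoeffding's inequality in the signs, the conditional probability that $|F(v_i)-\sigma_ih(1)|>\eta$ for some $i$ is at most
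$$
2N\exp\Big(-\frac{\eta^2}{CN\tau^{2k+2}}\Big).
$$
This tends to zero because $N\tau^{2k+2}=O(d^{-1}\log^{k+1}d)$. The first part of (9) therefore holds with probability $1-o(1)$.

**Near orthogonality.** We use the restricted isometry theorem for Rademacher matrices [18, Theorem 9.2]. There is a universal $C_0$ such that, if $m\le N$ and
$$d\ge C_0\eta^{-2}\big(m\log(eN/m)+\log(2d)\big),$$
then with probability at least $1-1/d$,
$$
\sum_{i\in I}(v_i\cdot u)^2\le1+\eta\qquad\text{for all }|I|\le m,\ u\in B.\tag{10}
$$

If $k=1$ and $c$ is small, we may take $m=N$. Then $|\partial_u^jF(x)|\le M_j\sum_i(v_i\cdot u)^2\le(1+\eta)M_j$, and (9) follows.

From now on $k\ge2$. Take $m=\lceil4/\tau^2\rceil$. For large $d$ we have $m\le N$ and $m\log(eN)\le6kd/L$. So (10) holds with probability $1-o(1)$ once $L$ is large enough.

For $w=(x,u)\in B\times B$, write
$$
z_i(w)=(a_i,b_i)=(v_i\cdot x,\ v_i\cdot u),\qquad I(w)=\{i:\|z_i(w)\|>\tau\}.
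$$
On the event (10) we have $|I(w)|<m$. Otherwise, summing over $m$ of its elements would give $4\le m\tau^2<2(1+\eta)$. Therefore
$$
\sum_{i\in I(w)}b_i^2\le1+\eta\qquad\text{for every }w.\tag{11}
$$

**Derivatives of order $j>2k$.** Since $|b_i|\le1$, (11) gives
$$
|\partial_u^jF(x)|\le M_j\sum_i|b_i|^j\le M_j\big(1+\eta+N\tau^{2k+1}\big).
$$
As $N\tau^{2k+1}\to0$, this proves (9) simultaneously for all these orders.

**Derivatives of order $2\le j\le\min(2k,\alpha)$.** Fix such a $j$, and let $g(a,b)=h^{(j)}(a)b^j$ on $[-1,1]^2$. This function is smooth, and its Taylor expansion at the origin has no term of degree at most $k$. Hence $|g(z)|\le C\|z\|^{k+1}$ and $\|\nabla g(z)\|\le C\|z\|^k$. Define
$$
\chi(z)=\min\{1,(2-\|z\|/\tau)_+\},\qquad\psi=g\chi,\qquad Z(w)=\sum_i\sigma_i\psi(z_i(w)).
$$
The function $g(1-\chi)$ vanishes when $\|z\|\le\tau$, and its absolute value is at most $M_jb^2$. By (11),
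$$
|\partial_u^jF(x)|\le(1+\eta)M_j+|Z(w)|.\tag{12}
$$

**Lemma 8.** *For fixed $c$ and $L$, and all large $d$, $\ \mathbb E\sup_{w\in B\times B}|Z(w)|\le C\sqrt c$.*

*Proof.* The cutoff $\chi$ is $\tau^{-1}$-Lipschitz and vanishes when $\|z\|\ge2\tau$. The bounds on $g$ and $\nabla g$ thus give
$$
|\psi(z)-\psi(z')|\le C\min(\|z\|+\|z'\|,\tau)^k\,\|z-z'\|.
$$
Fix $w\ne w'$, write $z=z_1(w)$ and $z'=z_1(w')$, and set
$$
\xi=\sigma_1\frac{\psi(z)-\psi(z')}{\|w-w'\|},\qquad U=\sqrt d\,(\|z\|+\|z'\|),\qquad W=\sqrt d\,\frac{\|z-z'\|}{\|w-w'\|}.
$$
By (8), $U$ and $W$ have sub-Gaussian tails with universal constants. Moreover,
$$
|\xi|\le Cd^{-(k+1)/2}U^kW\qquad\text{and}\qquad|\xi|\le C\tau^kd^{-1/2}W.
$$

Let $t=d/\sqrt c$. Since $k\ge2$, we have $t\tau^kd^{-1/2}\le1$ for large $d$, and hence $t|\xi|\le CW$. Using the symmetry of $\xi$ and the inequality $\cosh y\le1+y^2e^{|y|}$,
$$
\mathbb Ee^{\pm t\xi}\le1+Ct^2d^{-k-1}\,\mathbb E\big[U^{2k}W^2e^{CW}\big]\le\exp(Ct^2d^{-k-1}).
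$$
The $N$ summands of $Z$ are independent, and $Nt^2d^{-k-1}\le d$. Therefore
$$
\mathbb E\exp\Big(\pm t\,\frac{Z(w)-Z(w')}{\|w-w'\|}\Big)\le e^{Cd}.
$$
By Jensen's inequality, any collection of $A$ pairs with $\|w-w'\|\le r$ satisfies
$$
\mathbb E\max|Z(w)-Z(w')|\le r\sqrt c\ \frac{\log(2A)+Cd}{d}.\tag{13}
$$

For $l\ge0$, take a $2^{1-l}$-net of $B\times B$ with at most $(1+2^{l+1})^{2d}$ points, the net for $l=0$ being $\{0\}$. Let $\pi_l(w)$ be a point of the $l$-th net nearest to $w$. Since $Z$ is continuous and $Z(0)=0$,
$$Z(w)=\sum_{l\ge1}\big(Z(\pi_l(w))-Z(\pi_{l-1}(w))\big).$$
Level $l$ involves at most $e^{Cld}$ pairs, each at distance at most $6\cdot2^{-l}$. Summing (13) gives $\mathbb E\sup|Z|\le C\sqrt c\sum_{l\ge1}l2^{-l}$. ∎

There are fewer than $2k$ orders to consider. By Markov's inequality, we can choose $c$ so small that, with probability at least $3/4$, $\sup|Z|\le\eta M_j$ for each of them. Together with (12) and the earlier events of probability $1-o(1)$, this proves (9), and hence Theorem 2. ∎

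## B Proofs of the Upper Bounds

Since $\gamma_k=\gamma_\alpha$ for $k\ge\alpha$, it suffices to prove the upper bounds for integers $k\le\alpha$.

### B.1 Ridge regression

The first lemma is an instance of Smolyak's lemma [13].

**Lemma 9.** *There are $c_0,\dots,c_k\in\mathbb R$, depending only on $k$ and $M$, such that for every $d$ and $f\in\mathcal F_d$, the polynomial*
$$P_f(x)=\sum_{j=0}^kc_j\,D^jf(0)[x,\dots,x]$$
*satisfies $|f-P_f|\le\gamma_k$ on $\mathcal X$. This holds when $\mathcal X$ is the unit ball of any norm.*

*Proof.* Let $E$ be the linear span of $\mathcal F_1$, with the norm whose unit ball is $\mathcal F_1$. Let $E_k$ be the common kernel of the functionals $h\mapsto h^{(j)}(0)$, $0\le j\le k$. On $E_k$, the functional $h\mapsto h(1)$ has norm $\gamma_k$. By the Hahn–Banach theorem, it has an extension $\Lambda$ to $E$ with the same norm.

The functional $h\mapsto h(1)-\Lambda h$ vanishes on $E_k$, so it equals $\sum_{j\le k}c_jh^{(j)}(0)$ for some $c_j$. For $x\in\mathcal X$, the function $h(t)=f(tx)$ belongs to $\mathcal F_1$, and $f(x)-P_f(x)=\Lambda h$. ∎

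**Lemma 10.** *If $P$ is a homogeneous polynomial of degree $j\ge1$, then $\|P\|_{\mathcal H}^2\le j!\,d^{j-1}\sup_B|P|^2$.*

*Proof.* Write $P(x)=T[x,\dots,x]$ with $T$ symmetric. The kernel has feature map $\phi(x)=(x^{\otimes l}/\sqrt{l!})_{l\ge0}$, so $\|P\|_{\mathcal H}^2\le j!\,\|T\|_F^2$. By Banach's theorem [19, Proposition 1.44], $|T[u_1,\dots,u_j]|\le\sup_B|P|$ for all $u_1,\dots,u_j\in B$. Hence each of the $d^{j-1}$ vectors $T[e_{i_1},\dots,e_{i_{j-1}},\cdot\,]$ has Euclidean norm at most $\sup_B|P|$. ∎

The next inequality is of the type proved in [14]. We include its short proof.

**Lemma 11.** *For every $g\in\mathcal H$,*
$$\mathbb E\,\mathcal R(f_n)\le\Big(1+\frac e{\lambda n}\Big)^2\big(\mathcal R(g)+\lambda\|g\|_{\mathcal H}^2\big).$$

*Proof.* Draw $n+1$ samples and set $\phi_i=\phi(X_i)$, so that $\|\phi_i\|^2\le e$. Let $\theta$ minimize
$$\sum_{i\le n+1}(Y_i-\langle\theta,\phi_i\rangle)^2+n\lambda\|\theta\|^2,$$
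with residuals $r_i=Y_i-\langle\theta,\phi_i\rangle$. Let $\theta_{-i}$ be the minimizer without the $i$-th term. With $A_i=n\lambda I+\sum_{l\ne i}\phi_l\otimes\phi_l$, the normal equations give $\theta=\theta_{-i}+r_iA_i^{-1}\phi_i$. Hence
$$
|Y_i-\langle\theta_{-i},\phi_i\rangle|=\big(1+\langle\phi_i,A_i^{-1}\phi_i\rangle\big)|r_i|\le\Big(1+\frac e{\lambda n}\Big)|r_i|.
$$
The square of the left side has expectation $\mathbb E\,\mathcal R(f_n)$. By optimality of $\theta$,
$$\sum_ir_i^2\le\sum_i(Y_i-g(X_i))^2+n\lambda\|g\|_{\mathcal H}^2.$$
Averaging over $i$ and taking expectations gives the claim. ∎

*Proof of Theorem 3.* Take $g=P_{f^*}$. Lemma 9 gives $\mathcal R(g)\le\mathcal R(f^*)+\gamma_k^2$. The homogeneous part of $g$ of degree $j$ is bounded by $|c_j|M_j$ on $B$, so Lemma 10 gives $\|g\|_{\mathcal H}^2\le C_kd^{k-1}$. Apply Lemma 11, subtract $\mathcal R(f^*)$, and use $\mathcal R(f^*)\le\varepsilon^2$. ∎

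### B.2 Proof of Theorem 4

The problem is invariant under dilations of $\mathcal X$. We may therefore take $\mathcal X=\{x:\|x\|_p\le d^{1/p-1/2}\}$, with associated norm $\|\cdot\|_{\mathcal X}$. Then
$$\{\pm d^{-1/2}\}^d\subset\mathcal X\subset B.$$
The lower bounds follow by restricting the functions of Theorem 2 to $\mathcal X$.

For the upper bounds, let $\mathcal P$ be the closure of $\{P_f:f\in\mathcal F_d\}$. It is a compact symmetric set of polynomials, uniformly bounded on $\mathcal X$. Constants $C$ now depend only on $k$, $M$ and $\varepsilon$. We use the type 2 inequality for independent signs [20]:
$$
\mathbb E_\sigma\Big\|\sum_i\sigma_iz_i\Big\|_{\mathcal X}\le t_p\Big(\sum_i\|z_i\|_{\mathcal X}^2\Big)^{1/2},
$$
where $t_p=\sqrt p$ for $p<\infty$ and $t_\infty=\sqrt{2\log(2d)}$.

Let $T=D^jf(0)$ with $f\in\mathcal F_d$ and $1\le j\le k$. The polarization formula gives $|T[u_1,\dots,u_j]|\le e^jM_j\prod_l\|u_l\|_{\mathcal X}$. Fix $x_i\in\mathcal X$ and $y_i\in\mathbb R$. Let $r_1,\dots,r_{j-1}$ be independent and uniform on $\{\pm1\}^d$, and set $a_i=\prod_{l<j}(r_l\cdot x_i)$. By multilinearity,
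$$
\sum_i\sigma_iy_iT[x_i,\dots,x_i]=\mathbb E_r\,T\Big[r_1,\dots,r_{j-1},\sum_i\sigma_iy_ia_ix_i\Big].
$$
Here $\|r_l\|_{\mathcal X}=\sqrt d$ and $\mathbb Ea_i^2\le1$. Summing over the degrees, including the constant term, gives
$$
\mathbb E_\sigma\sup_{P\in\mathcal P}\sum_i\sigma_iy_iP(x_i)\le Ct_p\,d^{(k-1)/2}\Big(\sum_iy_i^2\Big)^{1/2}.\tag{14}
$$

Let $\widehat P$ minimize the empirical squared loss over $\mathcal P$. By symmetrization,
$$
\mathbb E\,\mathcal R(\widehat P)-\mathcal R(P_{f^*})\le\frac2n\,\mathbb E\sup_{P\in\mathcal P}\sum_i\sigma_iP(X_i)^2+\frac4n\,\mathbb E\sup_{P\in\mathcal P}\sum_i\sigma_iY_iP(X_i).
$$
For the first term, use the contraction principle [20] and then (14) with $y_i=1$. For the second, use (14) with $y_i=Y_i$ and $\mathbb EY^2\le C$. With Lemma 9, this yields
$$\mathbb E\,\mathcal E(\widehat P)\le\gamma_k^2+Ct_p\sqrt{d^{k-1}/n}.$$
Both limits follow as in the proof of Theorem 1. ∎

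## C Heights of the Steps

### C.1 Convergence to $\gamma_\infty$

The sets $\mathcal V_k$ decrease with $k$, and $\gamma_1\le M_2/2$. If $\alpha<\infty$, the sequence $(\gamma_k)$ is constant from $k=\alpha$ on. If $\alpha=\infty$, choose $h_k\in\mathcal V_k$ with $h_k(1)\ge\gamma_k-1/k$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly together with each of its derivatives. The limit lies in $\mathcal V_\infty$, so $\gamma_\infty\ge\lim_k\gamma_k$. The reverse inequality is immediate.

### C.2 Proof of Corollary 5

Suppose $\delta>\gamma_\infty^2$. Then $s=s(\delta)$ is finite and $\gamma_{s+1}^2<\delta$. Theorem 3, with $k=s+1$ and $\lambda=(nd^s)^{-1/2}$, gives risk at most $\delta$ once $n\ge Cd^s$. If $s\ge1$, Theorem 2 with $\sqrt\delta<\gamma<\gamma_s$ gives the matching lower bound. If $s=0$, the lower bound is $n\ge1$.

Suppose $\delta<\gamma_\infty^2$. Theorem 2 gives the exponential lower bound. For the upper bound, note that the functions in $\mathcal F_d$ are bounded and Lipschitz uniformly in $d$. For $0<r\le1$, partition $B$ into at most $(3/r)^d$ cells of diameter at most $2r$. Average the labels in each cell, and predict zero in empty cells. A cell of mass $\pi>0$ containing $N$ samples satisfies
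$$\mathbb P(N=0)\le\frac1{n\pi},\qquad\mathbb E\Big[\frac{\mathbf 1_{N>0}}N\Big]\le\frac2{n\pi}.$$
The risk is thus at most $C(r^2+(3/r)^d/n)$, so $e^{O(d)}$ samples suffice.

Since $n(\delta,d)$ is monotone in $\delta$, it is polynomially bounded for every $\delta>0$ exactly when $\gamma_\infty=0$. If $\alpha<\infty$, a small multiple of $t^{\alpha+1}$ lies in $\mathcal V_\infty$, so $\gamma_\infty>0$.

For $\alpha=\infty$ and log-convex $M$, we use the Denjoy–Carleman theorem [21, Chapter 19]. It concerns smooth functions satisfying $|g^{(j)}|\le A^{j+1}M_j$ for some $A$ and all $j$.

- If (6) holds, such a function on an interval is identically zero as soon as it vanishes to infinite order at one point. Hence $\mathcal V_\infty=\{0\}$.
- If (6) fails, some nonzero compactly supported $g$ on $\mathbb R$ satisfies such bounds. Translate it so that its support begins at $0$, and choose $r\in(0,1/A]$ with $g(r)\ne0$. Both functions $\pm g(rt)/A$ lie in $\mathcal V_\infty$, so $\gamma_\infty>0$. ∎

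### C.3 Proof of Table 1 and of (7)

Let all $M_j=1$. Taylor's formula gives $\gamma_k\le1/\min(k+1,\alpha)!$. If $k<\alpha$, equality is attained by $t^{k+1}/(k+1)!$. If $\alpha\le k$ and $\alpha$ is finite, it is approached as $\eta\to0$ by the function with $h^{(\alpha)}(t)=\min(|t|/\eta,1)$ whose lower derivatives vanish at zero.

Now let $M_j=j!\,r^{-j}$, and let $\Omega$ be the domain of $\varphi$. By symmetry, $\varphi$ is real on $[-1,1]$. Cauchy's estimates give $\varphi^{k+1}\in\mathcal V_k$, so $\gamma_k\ge q^{k+1}$.

Conversely, the Taylor series of any $h\in\mathcal V_k$ extend it holomorphically to $\Omega$. The extension is bounded on each compact subset by a constant independent of $h$ and $k$. For $q<\theta<1$, the Schwarz lemma applied to $h\circ\varphi^{-1}$ on the disc of radius $\theta$ gives $|h(1)|\le C_\theta(q/\theta)^{k+1}$. Thus $\gamma_k^{1/k}\to q$. The last column of the table follows from Corollary 5.

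Finally, $|\tanh(\pi z/(4r))|\le1$ on the strip $|\operatorname{Im}z|<r$, so the $(k+1)$-th power of this function also lies in $\mathcal V_k$. Since $\log\coth y\le1/\sinh(2y)$ for $y>0$,
$$\gamma_k^2\ge\exp\Big(-\frac{2(k+1)}{\sinh(\pi/(2r))}\Big).$$
Counting the integers $k\ge1$ for which the right side exceeds $\delta$ gives (7). ∎

### C.4 Proof of Corollary 6

Let $e_k$ denote the left side. Lemma 9, applied with $\min(k,\alpha)$, gives $e_k\le\gamma_k$.

Conversely, let $P$ be a best uniform approximant of $f^*\in\mathcal F_d$ of degree at most $k$. It is bounded on $B$ by a constant independent of $d$ and $f^*$. So are its homogeneous parts, by equivalence of norms on univariate polynomials of degree at most $k$, applied to $t\mapsto P(tx)$. Lemma 10 gives $\|P\|_{\mathcal H}^2=O(d^{k-1})$.

Take $n=\lceil d^{k-1/2}\rceil$ and $\lambda=(nd^{k-1})^{-1/2}$. Lemma 11 gives $\mathfrak M(n,d)\le e_k^2+o(1)$, while Theorem 1 gives $\mathfrak M(n,d)\to\gamma_k^2$. Hence $e_k\ge\gamma_k$. ∎
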